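# Limits of Structural Priors in Weak Data Informativity for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data and prior knowledge refute stability when no system consistent with both is Schur stable, that is, when weak informativity for stability fails. This paper asks how many scalar affine priors a refutation from noise-free state data requires. Two elementary refutations are set aside: an unstable mode fixed by the data, and a trace that is too large. Consider a prior fixed before the experiment and a free response of $T<n$ steps in dimension $n$. The least number of priors that gives a nonelementary refutation on an open set of systems and initial states is shown to be $(n^2-T^2)/2-O((n-T)\sqrt n+n)$. In this setting, the best choice of $r$ priors, $n\le r\le n^2/2$, needs $\sqrt{n^2-2r}+O(n^{3/4})$ samples. When the prior may be adapted to the data, we obtain exact thresholds for every data set that fixes no unstable mode and leaves $q\ge2$ state directions unexplored. A nonelementary refutation takes $q$ priors at a single prior value, and $q(q-1)/2+1$ priors on an open set of values.

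## 1. Introduction

Data informativity [1] asks whether a property holds for every system that explains a data set. It matters most when the experiment is too short for identification, which is also when prior knowledge is most valuable. Zhang, Xu, Feng, Huang and You [2] recently introduced weak informativity under affine priors, which asks only that some consistent system have the property. When weak informativity for stability fails, the true system is certainly unstable. We call this a *refutation* of stability.

Without priors, refutation is decided by a detectability test [2, Theorem 2]. With general affine priors, deciding it is NP-hard [2, Proposition 3]. These two results leave open how much knowledge a refutation takes, and hence how far priors can shorten an experiment. This leads to the question of this paper: how many affine priors are needed to refute stability when the data alone cannot?

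A single prior suffices if it assigns a large value to the trace. We call a refutation *elementary* if it follows from the trace or from the detectability test, and we study all other refutations. The data are noise-free throughout. The contributions are as follows.

1. **Exact thresholds for every data set.** Suppose the data leave $q$ state directions unexplored. With at most $q-1$ priors, every refutation is elementary. With at most $q(q-1)/2$ priors, the same holds for almost all prior values. Both bounds are attained for every data set with $q\ge2$ that passes the detectability test (Theorem 1).

2. **An asymptotically sharp trade-off between priors and samples.** Suppose the prior is fixed in advance and the data are $T<n$ steps of a free response. Then nonelementary refutation on an open set of systems and initial states takes $(n^2-T^2)/2-O(n^{3/2})$ priors (Theorem 2). A partial symmetry constraint attains this count.

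The second result is the main one. Its proof uses a few degrees of freedom to enclose the observed trajectory in a small invariant subspace. It then applies the tool behind the first result to the quotient.

Weak informativity for stability is an inverse eigenvalue problem with linear constraints. Over $\mathbb C$, Helton, Rosenthal and Wang [3] proved that a generic translate of a matrix space $L$ attains almost every characteristic polynomial exactly when $\dim L\ge n$ and the trace does not vanish on $L$; see also [4]. The published results over $\mathbb R$ known to us concern particular constraints: prescribed entries [5, 6], one affine constraint on a polynomial [7], and static output feedback [8, 9]. Our lower bounds hold for arbitrary real affine constraints. The proofs use standard eigenvector deflation and ideas of Flanders [10], Meshulam [11] and Atkinson [12] on spaces of matrices, which are credited where they occur.

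Section 2 formulates the problem. Section 3 treats priors adapted to the data, Section 4 treats priors fixed in advance, and Section 5 concludes. The longer proofs are in the Appendix.

**Notations.** Stable means Schur stable. The set of real nilpotent matrices is $\mathcal N$. For a set $\mathcal S$ of square matrices, $\mathcal S^0$ is its traceless part. Generic means outside a proper algebraic subset. Density and interior refer to the Euclidean topology. We use standard facts on semialgebraic sets and their dimension [13].

## 2. Problem formulation

### 2.1 Data and priors

Consider $x(t+1)=A_ux(t)+B_uu(t)$ with $x(t)\in\mathbb R^n$. Let $X_p$, $X_f$ and $U_p$ collect the states, successor states and inputs of $T$ samples, and let $Z_p=[X_p^\top,U_p^\top]^\top$. The data-consistent set is
$$\Sigma_{\mathcal D}=\{(A,B):[A,B]Z_p=X_f\}.$$

The *explored subspace* is $\mathcal X=\{x:(x,0)\in\operatorname{im}Z_p\}$. We assume $q:=n-\dim\mathcal X\ge1$. Choose $C\in\mathbb R^{q\times n}$ with kernel $\mathcal X$. The state matrices that occur in $\Sigma_{\mathcal D}$ form an affine space
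$$\mathcal S=A_0+\mathcal V,\qquad \mathcal V=\{\Delta:\Delta\mathcal X=0\}=\{YC:Y\in\mathbb R^{n\times q}\}.$$

A *prior with $r$ constraints* is a linear map $\pi(A,B)\in\mathbb R^r$ together with a value $\gamma\in\Gamma:=\pi(\Sigma_{\mathcal D})$. The jointly consistent set is
$$\Sigma_\gamma=\{(A,B)\in\Sigma_{\mathcal D}:\pi(A,B)=\gamma\}.$$
Following [2], the data are weakly informative for stability if $\Sigma_\gamma$ contains a system with stable $A$. Otherwise $\gamma$ gives a refutation.

### 2.2 Elementary refutations

Let $\mathcal U$ be the largest $A_0$-invariant subspace of $\mathcal X$, and let $\nu=n-\dim\mathcal U$. All $A\in\mathcal S$ have the same restriction $A_{\rm fix}$ to $\mathcal U$. Weak informativity for stability therefore requires:

- **(E1)** $A_{\rm fix}$ is stable.
- **(E2)** Some $(A,B)\in\Sigma_\gamma$ satisfies $|\operatorname{tr}A-\operatorname{tr}A_{\rm fix}|<\nu$.

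Condition (E1) is the detectability test of [2]. Condition (E2) is automatic unless the data and the prior determine the trace.

**Definition 1.** A refutation is *nonelementary* if (E1) and (E2) hold.

**Example 1.** Take $n=2$, no data, and the priors $A_{12}=A_{21}=2$. The trace is free, so (E1) and (E2) hold. A stable matrix satisfies $\operatorname{tr}A^2<n$, whereas here $\operatorname{tr}A^2\ge8$. The refutation is nonelementary, and it persists for nearby prior values.

**Problem 1.** Find the least number of priors that gives a nonelementary refutation, (a) when $\pi$ may depend on the data, and (b) when $\pi$ is fixed before the experiment.

## 3. Priors adapted to the data

The lower bounds in this section rest on the following completion result, proved in the Appendix.

**Proposition 1.** *Let $(C,A_0)$ be observable, and let $L$ be a subspace of codimension $r$ in $\mathcal V^0$. If $r\le q(q-1)/2$, then $(\mathcal S\cap\mathcal N)+L$ is dense in $\mathcal S^0$. If $r\le q-1$, it equals $\mathcal S^0$.*

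**Theorem 1.** *Consider any consistent data that satisfy (E1).*

1. *If $r\le q-1$, no value gives a nonelementary refutation.*
2. *If $r\le q(q-1)/2$, the values that give a nonelementary refutation lie in a proper algebraic subset of $\Gamma$.*
3. *Let $q\ge2$. Some prior with $q$ constraints gives a nonelementary refutation. Some prior with $q(q-1)/2+1$ constraints does so on a nonempty open set of values.*

**Proof.** Map each $(A,B)\in\Sigma_{\mathcal D}$ to the matrix $\bar A$ induced on $\mathbb R^n/\mathcal U$. This is an affine surjection onto an observable family with $q$ unexplored directions. The images of the sets $\Sigma_\gamma$ are parallel affine subspaces of codimension at most $r$. Let $L$ be the traceless part of their direction space.

If $\gamma$ satisfies (E2), choose a system in $\Sigma_\gamma$ with $\mu=\operatorname{tr}\bar A/\nu\in(-1,1)$. Apply Proposition 1 to the family shifted by $-\mu I$. If $r\le q-1$, then $\bar A+L$ contains a matrix whose only eigenvalue is $\mu$. This proves part 1.

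If $r\le q(q-1)/2$, the same holds after an arbitrarily small perturbation of $\bar A$, which lifts to a small perturbation in $\Sigma_{\mathcal D}$. So $\gamma$ is a limit of values that give no refutation. The set in part 2 is thus semialgebraic with empty interior, which proves part 2.

For part 3, choose $w\ne0$ with $w^\top(A_0-2I)\mathcal X=0$. Impose $w^\top(A-2I)e=0$ for the $q$ vectors $e$ in a basis of a complement of $\mathcal X$. This forces the eigenvalue $2$. Since $q\ge2$, there is $y\perp w$ outside $\mathcal X$. The directions $y\xi^\top C$ preserve the prior and can change the trace, so (E2) holds.

Finally, take coordinates in which $\mathcal X$ is spanned by the first $n-q$ basis vectors. The blocks $A_{11},A_{21}$ are known, and $A_{12},A_{22}$ are free. Let $H$ and $K$ be the symmetric and skew-symmetric parts of $A_{22}$. Then
$$\operatorname{tr}A^2=\operatorname{tr}A_{11}^2+2\operatorname{tr}(A_{21}A_{12})+\|H\|_F^2-\|K\|_F^2 .$$
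Prescribe $K$, which takes $q(q-1)/2$ constraints. Prescribe also $\operatorname{tr}(A_{21}A_{12})$ if $A_{21}\neq0$, and $H_{12}$ otherwise. The trace remains free. If $\|K\|_F<1$ and the last value is large enough, then $\operatorname{tr}A^2>n$ throughout $\Sigma_\gamma$. ∎

**Remark 1.** For $r<q$, weak informativity for stability is decided by (E1) and (E2). In contrast, for each fixed $\varepsilon>0$ it is NP-hard under the restriction $r\le q^{1+\varepsilon}$. Indeed, deciding whether a rational affine family of $k\times k$ matrices contains a stable matrix is NP-hard [14, Theorem 5]. Take no data and $q=n=k^{\lceil1/\varepsilon\rceil}$. Require the leading $k\times k$ block to lie in the family and the block below it to vanish. This uses at most $kn$ constraints, and a stable completion exists exactly when the family contains a stable matrix.

## 4. Priors fixed before the experiment

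The priors in part 3 of Theorem 1 are built from the data. This section shows that a prior chosen in advance needs about $qT$ further constraints.

### 4.1 The trade-off between priors and samples

Consider an autonomous system and fix a linear map $\pi:\mathbb R^{n\times n}\to\mathbb R^r$. A pair $(A_u,x_0)$ produces the data $x_t=A_u^tx_0$, $0\le t\le T$, and the value $\gamma=\pi(A_u)$.

**Definition 2.** Let $r^*(n,T)$ be the least $r$ such that, for some $\pi$, the pairs $(A_u,x_0)$ that give a nonelementary refutation contain a nonempty open set.

The set of such pairs is semialgebraic. For $r<r^*(n,T)$ it therefore has measure zero, whatever the prior.

**Theorem 2.** *Let $1\le T<n$ and $q=n-T$. Then*
$$\frac{n^2-T^2}{2}-6q\lceil\sqrt n\,\rceil-2n\;<\;r^*(n,T)\;\le\;\frac{n^2-T^2}{2}-\frac q2. \tag{1}$$
*Moreover,*
$$r^*(n,T)>\max\{q(q-1)/2,\ (q-1)(T-1)\}. \tag{2}$$

**Corollary 1.** *For $n\le r\le n^2/2$, the least $T\ge1$ with $r^*(n,T)\le r$ is $\sqrt{n^2-2r}+O(n^{3/4})$, with an absolute implied constant.*

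**Proof.** By (1), $r^*(n,T)\le r$ implies $T^2>n^2-2r-O(n^{3/2})$. Conversely, it holds for $T=\max\{1,\lceil\sqrt{n^2-2r}\,\rceil\}$, which is less than $n$. ∎

**Remark 2.** Unique identification requires $nT+r\ge n^2$. With $r=\alpha n^2$ priors, $0<\alpha\le1/2$, it thus needs at least $(1-\alpha)n$ samples. Refutation in the sense of Definition 2 needs $(\sqrt{1-2\alpha}+o(1))n$ samples. The two counts agree to first order in $\alpha$.

### 4.2 Nilpotent completion of a trajectory

For $T,k\ge1$, let $\mathcal R_{T,k}$ be the set of real matrices
$$A=\begin{bmatrix}A_{11}&A_{12}\\ bc^\top&A_{22}\end{bmatrix}$$
with diagonal blocks of orders $T$ and $k$. Here $b$ and $c$ are vectors. A Schur complement gives
$$\det(zI-A)=\det(zI-A_{11})\det(zI-A_{22})-\Phi(A_{12}), \tag{3}$$
where
$$\Phi(\Delta)=c^\top\operatorname{adj}(zI-A_{11})\,\Delta\,\operatorname{adj}(zI-A_{22})\,b.$$
The map $\Phi$ is linear, with values in the polynomials of degree at most $T+k-2$.

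**Lemma 1.** *Let $\Lambda$ be a space of matrices supported on the $(1,2)$ block, with $\dim\Lambda\ge T+k-1$. Then $(\mathcal R_{T,k}\cap\mathcal N)+\Lambda$ is dense in $\mathcal R_{T,k}^0$.*

Write $\mathcal R=\mathcal R_{T,q}$, and let $\mathcal X$ be the span of the first $T$ basis vectors. The next result is the core of Theorem 2.

**Proposition 2.** *If $L\subseteq\mathcal V^0$ is a subspace with*
$$\dim L\ge q^2/2+6q\lceil\sqrt n\,\rceil+2n-1,$$
*then $(\mathcal R\cap\mathcal N)+L$ is dense in $\mathcal R^0$.*

Both results are proved in the Appendix.

### 4.3 Proof of Theorem 2

**Lower bounds.** Suppose an open set of pairs gives nonelementary refutations. Choose $(A,x_0)$ in it with $x_0,\dots,x_T$ independent. Then $\mathcal X=\operatorname{span}(x_0,\dots,x_{T-1})$. Repeated application of $A$ takes every nonzero vector of $\mathcal X$ out of $\mathcal X$, so $\mathcal U=0$.

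All matrices in $\mathcal S$ produce the same data from $x_0$. Hence the refutation holds for all values near $\pi(A)$ in $\Gamma$, and Theorem 1 gives $r>q(q-1)/2$.

Take coordinates adapted to $\mathcal X$, so that $A\in\mathcal R$. Let $L_{\mathcal X}=\mathcal V\cap\ker\pi$ and $L=L_{\mathcal X}^0$. There are two cases to exclude.

- If $r\le(q-1)(T-1)$, the elements of $L$ supported on the $(1,2)$ block form a space of dimension at least $qT-r\ge n-1$. So Lemma 1 applies.
- If $r$ is at most the left side of (1), then Proposition 2 applies, because $\dim L\ge nq-r-1$ and $nq=(n^2-T^2)/2+q^2/2$.

In both cases $(\mathcal R\cap\mathcal N)+L$ is dense in $\mathcal R^0$.

By (E2), there is $\Delta_1\in L_{\mathcal X}$ with $\mu=\operatorname{tr}(A+\Delta_1)/n\in(-1,1)$. Apply the density to $A+\Delta_1-\mu I$. It yields $\tilde A\in\mathcal R$, arbitrarily close to $A$, such that $\tilde A+L_{\mathcal X}$ contains a matrix whose only eigenvalue is $\mu$.

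It remains to supply an initial state for $\tilde A$. The $T-1$ functionals $c^\top A_{11}^t$, $0\le t\le T-2$, vanish at $x_0$. They are independent, since $c^\top A_{11}^tx_s$ is zero for $s+t<T-1$ and nonzero for $s+t=T-1$. The lower left block of $A$ is nonzero, so the factor $\tilde c$ of $\tilde A$ can be taken close to $c$. The corresponding functionals of $\tilde A$ then vanish at some $\tilde x_0\in\mathcal X$ close to $x_0$.

The first $T$ states generated by $(\tilde A,\tilde x_0)$ lie in $\mathcal X$ and, by continuity, span it. The jointly consistent set of this pair is therefore $\tilde A+L_{\mathcal X}$, which contains a stable matrix. This is a contradiction.

**Upper bound.** Let $\pi$ list the differences $A_{il}-A_{li}$ with $i<l$ and $l>T$. Their number is
$$\binom n2-\binom T2=\frac{n^2-T^2-q}{2}.$$
Take $x_0=e_1$. Define $A$ by $Ae_t=e_{t+1}$ for $t\le T$, $Ae_{T+1}=ne_T$, and $Ae_t=0$ otherwise.

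Here $L_{\mathcal X}$ consists of the symmetric matrices supported on the $(2,2)$ block. On this space,
$$\operatorname{tr}(A+\Delta)^2=2n+\|\Delta\|_F^2.$$
The map $\Delta\mapsto\Delta[x_0,\dots,x_{T-1}]$ takes $\ker\pi$ onto $\mathbb R^{n\times T}$. Its kernel $L_{\mathcal X}$ therefore varies continuously near this pair.

For all nearby pairs, then, the form $\operatorname{tr}\Delta^2$ is positive definite on $L_{\mathcal X}$, and the minimum of $\operatorname{tr}(A+\Delta)^2$ exceeds $n$. Also, the trace does not vanish on $L_{\mathcal X}$, and $\mathcal U=0$. All these pairs give nonelementary refutations. ∎

## 5. Conclusions

Apart from the trace, affine priors contribute to refuting stability only when there are many of them. For data with $q\ge2$ unexplored directions and no fixed unstable mode, the exact thresholds are $q$ at a single prior value and $q(q-1)/2+1$ on an open set of values. For a prior fixed before a free response of $T<n$ steps, the threshold on an open set of systems and initial states is $(n^2-T^2)/2-O(n^{3/2})$.

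We have not determined the lower-order term in (1). Theorem 2 does not cover trajectories with inputs, and noisy data are not treated.

## Appendix: Proofs of some technical results

We begin with a standard argument that goes back to Flanders [10].

**Lemma 2.** *Let $W$ be a space of linear maps, and let $v$ maximize $\dim Wv$. If $M\in W$ and $Mv=0$, then $\operatorname{im}M\subseteq Wv$.*

**Proof.** Let $M_1v,\dots,M_kv$ be a basis of $Wv$. If $Mu\notin Wv$, then $M(v+\varepsilon u)=\varepsilon Mu$ and the vectors $M_i(v+\varepsilon u)$ are independent for small $\varepsilon\neq0$. This contradicts maximality. ∎

### Proof of Proposition 1

We use induction on $q$. For $q=1$ we have $L=\mathcal V^0$, and the claim is single-output pole placement. Let $q\ge2$, and put
$$W=\{M\in\mathbb R^{q\times n}:\operatorname{tr}(MY)=0\text{ whenever }YC\in L\}.$$
Then $C\in W$ and $\dim W=r+1$.

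*Step 1: deflation.* For $v\notin\mathcal X$, let $\mathcal S_v=\{A\in\mathcal S^0:Av=0\}$. Passing to $\mathbb R^n/\mathbb Rv$ maps $\mathcal S_v$ affinely onto the traceless part of a family $\mathcal S'$ with $q-1$ unexplored directions. A matrix in $\mathcal S_v$ is nilpotent exactly when its image is. Let $L'$ be the image of $\{\Delta\in L:\Delta v=0\}$, and let $r'$ be its codimension among the traceless directions of $\mathcal S'$.

The directions lost in the quotient are $v\xi^\top C$ with $\xi^\top Cv=0$. Every functional that annihilates $L'$ is therefore induced by an element of
$$W_v=\{M\in W:Mv\in\mathbb R\,Cv\}.$$
Since $\dim W_v=r+2-\dim Wv$, we get
$$r'\le r+1-\dim Wv. \tag{4}$$

The family $\mathcal S'$ is observable for generic $v$. Indeed, an unobservable eigenvector lifts to a nonzero $x$ in the complexification $\mathcal X_{\mathbb C}$ with $(A_0-\lambda I)x=\kappa v$. Observability of $(C,A_0)$ gives $\kappa\ne0$. So $v$ lies in $\bigcup_{\lambda\in\mathbb C}(A_0-\lambda I)\mathcal X_{\mathbb C}$, which has dimension at most $n-q+1<n$. A generic $v$ also maximizes $\dim Wv$.

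*Step 2: generic kernel vectors.* Let $r\le q(q-1)/2$, and let $\mathcal G$ be the closure of $(\mathcal S\cap\mathcal N)+L$. We claim that $\mathcal S_v\subseteq\mathcal G$ for generic $v$. It suffices to show that $(\mathcal S'\cap\mathcal N)+L'$ is dense in $\mathcal S'^0$.

If $Wv=\mathbb R^q$, then (4) gives $r'\le(q-1)(q-2)/2$, and induction applies.

Otherwise choose $\xi\neq0$ with $\xi^\top Wv=0$. If $M\in W$ and $Mv=\alpha Cv$, then Lemma 2 applied to $M-\alpha C$ gives $\xi^\top M=\alpha\xi^\top C$. So on the directions $y\xi^\top C$, each element of $W_v$ acts as a multiple of the trace. Hence $L'$ contains every traceless $y'c'^\top$, where $c'^\top\ne0$ is induced by $\xi^\top C$.

Heymann's lemma [15] states that if a pair $(C,A)$ is observable and $c^\top\ne0$ lies in the row space of $C$, then $(c^\top,A+YC)$ is observable for some $Y$. Thus $(c'^\top,A')$ is observable for some $A'\in\mathcal S'$. Adding a matrix $y'c'^\top$ preserves this and can make the trace zero, so the property holds for generic $A'\in\mathcal S'^0$. For these $A'$, pole placement makes some $A'+y'c'^\top$ nilpotent. The correction is traceless, so it lies in $L'$. This proves the claim.

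*Step 3: existence of a kernel vector.* Let $A\in\mathcal S^0$. By observability, $A$ is injective on $\mathcal X$. It is therefore singular exactly when the induced map $\mathbb R^n/\mathcal X\to\mathbb R^n/A_0\mathcal X$ is singular. As $A$ ranges over $\mathcal S$, this map ranges over all $q\times q$ matrices. So $A+L$ induces an affine space $G+\mathcal K$ with
$$\dim\mathcal K\ge q^2-r-1>q(q-1)/2.$$

Such a space contains a singular matrix (cf. [11]). If $G$ is invertible, then $G^{-1}\mathcal K$ contains a nonzero symmetric matrix $H$. For a nonzero eigenvalue $\sigma$ of $H$, the matrix $G(I-H/\sigma)$ is singular.

Hence some $A_1\in A+L$ has a kernel vector $v_1\neq0$, and $v_1\notin\mathcal X$. Since $q\ge2$, the map $\Delta\mapsto\Delta v_1$ takes $\mathcal V^0$ onto $\mathbb R^n$. As generic vectors $v$ tend to $v_1$, there are consequently matrices in $\mathcal S_v$ that tend to $A_1$. Step 2 gives $A_1\in\mathcal G$, and so $A\in\mathcal G$.

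*Step 4: the case $r\le q-1$.* We first show that $Lv=\mathbb R^n$ for generic $v$. Otherwise this fails for all $v$, and $W$ contains a nonzero matrix $uy_u^\top$ for every nonzero $u\in\mathbb R^q$. The matrices $e_iy_{e_i}^\top$ then span $W$, because $\dim W\le q$. Since $C\in W$ has rank $q$, the vectors $y_{e_i}$ are independent. But then no rank-one element of $W$ has image spanned by $e_1+e_2$, a contradiction.

Next, suppose $M\in W$ satisfies $Mv\in\mathbb R\,Cv$ for all $v\notin\mathcal X$. The factor is the same for any two vectors with independent images under $C$, as their sum shows. Hence $M\in\mathbb RC$. If $r\geq1$, it follows that $\dim Wv\ge2$ for generic $v$. For every $r\le q-1$, (4) now gives $r'\le q-2$.

Fix a generic $v$. By induction, $\mathcal S_v\subseteq(\mathcal S\cap\mathcal N)+L$. Since $Lv=\mathbb R^n$, every $A\in\mathcal S^0$ can be moved into $\mathcal S_v$ by an element of $L$. ∎

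### Proof of Lemma 1

We may assume $\dim\Lambda=T+k-1$. It suffices to find one tuple $(A_{11},A_{22},b,c)$ for which $\Phi$ is injective on $\Lambda$. A common scalar shift of $A_{11}$ and $A_{22}$ preserves injectivity, so it then holds for generic tuples of total trace zero. For these, $\Phi$ maps $\Lambda$ onto the polynomials of degree at most $T+k-2$, and (3) gives a nilpotent matrix in $A+\Lambda$.

*Step 1: a spanning tree.* Take generic bases $(u_i)$ of $\mathbb R^T$ and $(v_l)$ of $\mathbb R^k$. To the edge $(i,l)$ of the complete bipartite graph $K_{T,k}$, attach the functional $\varphi_{il}(\Delta)=u_i^\top\Delta v_l$ on $\Lambda$. We claim that the functionals on some spanning tree are independent.

By the matroid intersection theorem [16], the largest common independent set of two matroids has size $\min_J(\operatorname{rk}_1J+\operatorname{rk}_2J^c)$. An edge set $J$ with $\kappa$ components, counting isolated vertices, has graphic rank $T+k-\kappa$. So it suffices to show that the functionals outside $J$ have rank at least $\kappa-1$.

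This is clear for $J=\emptyset$. Otherwise, choose an edge $(i_a,l_a)$ in each of the $h\geq1$ nontrivial components. Impose in turn the following conditions:

- $u_i^\top\Delta=0$ or $\Delta v_l=0$, for each isolated vertex $i$ or $l$;
- $\varphi_{i_al_{a+1}}(\Delta)=0$, for $1\le a<h$.

All these $\kappa-1$ conditions follow from the vanishing of the functionals outside $J$. Each involves only basis vectors not used earlier. For generic vectors, each therefore lowers the dimension of the current subspace of $\Lambda$, unless that subspace is already zero. As $\kappa-1\le\dim\Lambda$, the claim follows.

*Step 2: realizing the tree.* Let $A_{11}$ have left eigenvectors $u_i$ with eigenvalues $\alpha_i$. Let $A_{22}$ have right eigenvectors $v_l$ with eigenvalues $\beta_l$. Take all these eigenvalues distinct, and put $c=\sum c_iu_i$ and $b=\sum b_lv_l$. Then
$$\frac{\Phi(\Delta)}{\det(zI-A_{11})\det(zI-A_{22})}=\sum_{i,l}\omega_{il}\,\varphi_{il}(\Delta)\Big(\frac1{z-\alpha_i}-\frac1{z-\beta_l}\Big),\qquad \omega_{il}=\frac{c_ib_l}{\alpha_i-\beta_l}.$$
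So $\Phi(\Delta)=0$ exactly when all row and column sums of $(\omega_{il}\varphi_{il}(\Delta))$ vanish.

Suppose $\omega$ is the indicator of the tree. Removing leaves one at a time shows that these equations force $\varphi_{il}(\Delta)=0$ on the tree, and hence $\Delta=0$. The same conclusion holds for all $\omega$ near the indicator.

Such weights can be realized. Start from one vertex with a nonzero coefficient, and add leaves one at a time.

- For a new vertex $i$ attached to $l$, set $\alpha_i=\beta_l+\varepsilon$ and $c_i=\varepsilon/b_l$.
- For a new vertex $l$ attached to $i$, set $\beta_l=\alpha_i-\varepsilon$ and $b_l=\varepsilon/c_i$.

The new tree edge has weight $1$, and the earlier weights are unchanged. The other new weights tend to $0$ with $\varepsilon$. ∎

### Two lemmas for Proposition 2

Call a space of maps with values in $S$ *$j$-transitive on $S$* if $\Delta\mapsto(\Delta v_1,\dots,\Delta v_j)$ is onto $S^j$ for some, and hence for generic, $v_1,\dots,v_j$. The first lemma is a variant, for several vectors, of Atkinson's dimension bound for primitive matrix spaces [12].

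**Lemma 3.** *Let $L\subseteq\operatorname{Hom}(\mathbb R^q,S_0)$, $s=\dim S_0$ and $1\le j\le q$. There is a subspace $S\subseteq S_0$ such that $L_S=\{\Delta\in L:\operatorname{im}\Delta\subseteq S\}$ is $j$-transitive on $S$ and*
$$\dim L_S\ge\dim L-s^2/2-js.$$

**Proof.** We use induction on $s$. If $L$ is $j$-transitive on $S_0$, as it is when $s=0$, take $S=S_0$.

Otherwise, let $W\subseteq\operatorname{Hom}(S_0,\mathbb R^q)$ be the annihilator of $L$ under the trace pairing. Every $j$-dimensional subspace of $\mathbb R^q$ contains the image of a nonzero $M\in W$. These subspaces form a manifold of dimension $j(q-j)$, and those containing a given $\rho$-dimensional image form one of dimension $(j-\rho)(q-j)$. So for some $1\le\rho\le j$, the rank-$\rho$ elements of $W$ form a semialgebraic set of dimension at least $\rho(q-j)$.

Their kernels lie in a Grassmannian of dimension $\rho(s-\rho)$. Hence some $S_1\subset S_0$ of codimension $\rho$ satisfies
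$$\dim\{M\in W:MS_1=0\}\ge\rho(q-j)-\rho(s-\rho).$$
This space is the annihilator of the image of $L$ in $\operatorname{Hom}(\mathbb R^q,S_0/S_1)$. Therefore
$$\dim L-\dim L_{S_1}\le\rho(s-\rho)+\rho j\le\frac{s^2-(s-\rho)^2}{2}+\rho j.$$
Apply the induction hypothesis to $L_{S_1}$. ∎

**Lemma 4.** *Let $\mathcal X\subseteq\mathbb R^n$ be a subspace, possibly zero, and let $j^2\ge n$. Let $L$ be a space of matrices that vanish on $\mathcal X$ and take values in $S$. Suppose $L$ is $j$-transitive on $S$ and $\dim((S+\mathcal X)/\mathcal X)\ge2j$. Consider tuples $(A,N,c,y)$ such that $N$ is a nilpotent operator on $\mathcal X$ and $A|_{\mathcal X}=N+yc^\top$.*

*Every such tuple is a limit of such tuples for which some $F\in A+L$ satisfies $F^jy=0$, with $y,Fy,\dots,F^{j-1}y$ independent modulo $\mathcal X$.*

**Proof.** Write $N=gN_1g^{-1}$ with $N_1$ strictly triangular. The tuples are then parameterized rationally by $g,N_1,c,y$ and the values of $A$ on a complement of $\mathcal X$. For $\sigma\in S^j$, set
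$$y_0=y,\qquad y_{i+1}=Ay_i+\sigma_i\quad(0\le i<j).$$
Then $y_j=A^jy+R\sigma$, where $R:S^j\to\mathbb R^n$ is linear and depends polynomially on $A$. When $R$ is onto, the solutions of $y_j=0$ are
$$\sigma=\sigma'-R^\top(RR^\top)^{-1}(A^jy+R\sigma'),\qquad\sigma'\in S^j.$$

Call $(y_0,\dots,y_{j-1})$ *good* if its entries are independent modulo $\mathcal X$ and evaluation at them maps $L$ onto $S^j$. Generic sequences are good. For a good sequence with $y_j=0$, choose $\Delta\in L$ with $\Delta y_i=\sigma_i$. Then $F=A+\Delta$ has the required properties. Everything above is rational in the parameters and $\sigma'$. It therefore suffices to find one instance with $R$ onto, $y_j=0$ and a good sequence.

Choose a basis with $e_1,\dots,e_{2j}\in S$ whose last $\dim\mathcal X$ vectors span $\mathcal X$. Set $Ae_i=e_{i+j}$ for $j<i\le n-j$, and $Ae_i=0$ otherwise. Take $c=0$ and $N=A|_{\mathcal X}$, which is nilpotent. Since $j^2\ge n$, the map $R$ is onto.

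The sequence $y_i=e_{i+1}$, $0\le i<j$, with $y_j=0$, satisfies $\sigma_i:=y_{i+1}-Ay_i\in S$. Perturb $y_0,\dots,y_{j-1}$ to a good sequence. They are independent modulo $\mathcal X$, so a small change of $A$ that vanishes on $\mathcal X$ restores the equations $y_{i+1}=Ay_i+\sigma_i$. The map $R$ remains onto. ∎

### Proof of Proposition 2

Put $j=\lceil\sqrt n\,\rceil$ and $d=\dim L$, and write $\mathbb R^n=\mathcal X\oplus Q$ for the coordinate decomposition. Let $\mathcal G$ be the closure of $(\mathcal R\cap\mathcal N)+L$. It is invariant under translation by $L$.

Let $\Lambda=\{\Delta\in L:\Delta_{22}=0\}$. By Lemma 1 we may assume $\dim\Lambda\le n-2$. Then $d\le q^2+n-2$, which forces $q>12j$. Below, $\mathcal E$ denotes a $j$-dimensional subspace of $Q$.

**Claim.** *If $F\in\mathcal R^0$ leaves $\mathcal X\oplus\mathcal E$ invariant and is nilpotent on it, then $F\in\mathcal G$.*

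Let $L_{\mathcal E}$ consist of those $\Delta\in L$ for which $\Delta_{22}\mathcal E=0$ and $F+\Delta$ is nilpotent on $\mathcal X\oplus\mathcal E$. By (3), this is a subspace of $L$ of codimension at most $jq+T+j-1$.

Its elements induce traceless maps on $Q/\mathcal E$. Those that induce zero have $\operatorname{im}\Delta_{22}\subseteq\mathcal E$, so they form a space of dimension at most $\dim\Lambda+jq$. The induced space thus has dimension at least
$$d-2jq-2n\ \ge\ q^2/2\ \ge\ (q-j)(q-j+1)/2.$$

Apply Proposition 1 on $Q/\mathcal E$, with zero explored subspace. After an arbitrarily small perturbation of $F$ that vanishes on $\mathcal X\oplus\mathcal E$, some element of $L_{\mathcal E}$ makes the quotient map nilpotent. The whole matrix is then nilpotent, which proves the Claim.

We will apply the Claim to perturbations of a given $A\in\mathcal R^0$. Such a perturbation may introduce a small trace $\tau$. We remove it by subtracting $\tau ww^\top$, where $w\in Q$ is a unit vector orthogonal to $\mathcal E$. This does not affect $\mathcal X\oplus\mathcal E$.

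Let $L|_{\mathcal E}$ denote the space of restrictions to $\mathcal E$ of the elements of $L$. There are two cases.

**Case 1: $\dim L|_{\mathcal E}\ge jq+T+j-1$ for some, and hence for generic, $\mathcal E$.**

First, the Claim remains true with "nilpotent" replaced by "traceless". For generic $\mathcal E$, the space
$$\{\Delta_{12}|_{\mathcal E}:\Delta\in L,\ \Delta_{22}\mathcal E=0\}$$
has dimension at least $T+j-1$. Apply Lemma 1 to the restriction of $F$, which lies in $\mathcal R^0_{T,j}$. After an arbitrarily small perturbation of this restriction, an element of $L$ makes it nilpotent, and the Claim applies. For arbitrary $\mathcal E$, conjugate $F$ by matrices $\operatorname{diag}(I,g)$ with $g\to I$ and $g\mathcal E$ generic, and use that $\mathcal G$ is closed.

Now let $A\in\mathcal R^0$. The space $L_2=\{\Delta_{22}:\Delta\in L\}$ has dimension at least $d-n+2$. By Lemma 3, it has a subspace that is $j$-transitive on some $S\subseteq Q$ and has dimension at least
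$$d-n+2-q^2/2-jq\ge2jq.$$
In particular, $\dim S\ge2j$.

Put $\mu=-\operatorname{tr}A_{11}/j$. Apply Lemma 4 in $Q$, with zero explored subspace, to the matrix $A_{22}-\mu I$ and the vector $b$. After an arbitrarily small perturbation of $(A_{22},b)$, some $F\in A+L$ has the following property. The vector $b$ generates a $j$-dimensional $F_{22}$-invariant subspace $\mathcal E$, on which $F_{22}-\mu I$ is nilpotent.

Then $\mathcal X\oplus\mathcal E$ is $F$-invariant, and the trace of $F$ on it is $\operatorname{tr}A_{11}+j\mu=0$. After the trace correction, $F\in\mathcal G$. Letting the perturbation tend to zero gives $A\in\mathcal G$.

**Case 2: $\dim L|_{\mathcal E}\le jq+T+j-2$ for every $\mathcal E$.**

Set $L^{(0)}=L$. For $i=1,\dots,j$, choose $v_i\in Q$ to maximize $m_i=\dim L^{(i-1)}v_i$, and let
$$L^{(i)}=\{\Delta\in L^{(i-1)}:\Delta v_i=0\}.$$
The $m_i$ are nonincreasing, and their sum is at most $jq+T+j-2$. Since $T<j^2$, we have $m_j\le q+j$. By Lemma 2, all elements of $L^{(j)}$ take values in $S_0=L^{(j-1)}v_j$, which has dimension $m_j$.

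Lemma 3 now gives a subspace $L_S\subseteq L^{(j)}$ that is $j$-transitive on some $S$. Using $q>12j$, we obtain
$$\dim L_S\ \ge\ d-(jq+n-2)-\tfrac12(q+j)^2-j(q+j)\ \ge\ 2jq+n.$$
On the other hand,
$$\dim L_S\le\dim\Lambda+q\dim((S+\mathcal X)/\mathcal X).$$
Hence $\dim((S+\mathcal X)/\mathcal X)\ge2j$.

Let $A\in\mathcal R^0$. After a small perturbation, $(c^\top,A_{11})$ is observable. By pole placement, $N=A_{11}-\xi c^\top$ is nilpotent for some $\xi\in\mathcal X$. Thus $A|_{\mathcal X}=N+yc^\top$ with $y=\xi+b$.

Apply Lemma 4. After a further small perturbation, which stays in $\mathcal R$, some $F\in A+L$ is nilpotent on the invariant subspace
$$\mathcal K=\operatorname{span}(y,\dots,F^{j-1}y),$$
which has dimension $j$ and meets $\mathcal X$ trivially.

The sum $\mathcal X\oplus\mathcal K$ is $F$-invariant, and $F$ acts as $N$ on its quotient by $\mathcal K$. So $F$ is nilpotent on this sum, which has the form $\mathcal X\oplus\mathcal E$. After the trace correction, the Claim gives $F\in\mathcal G$. Letting the perturbations tend to zero gives $A\in\mathcal G$. ∎
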